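\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{lmodern,amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\dom}{\trianglerighteq}
\newcommand{\ndom}{\ntrianglerighteq}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pr}{\mathrm{pr}}
\allowdisplaybreaks

\title{The Dimension of a Partial Order\\ on Preference Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Gao (2021) orders preference profiles by the rankings that individuals give to Pareto efficient allocations, and characterizes the extremal profiles. We ask how many numerical indices are needed to characterize the whole order, when a comparison is to hold exactly if all indices agree. With $M$ allocations and two individuals, the answer is $\Theta(M^2)$. With a fixed number $N\ge3$ of individuals, it is $\exp\bigl(\frac{N(N-2)}{2(N-1)}M\log M+O(M)\bigr)$, roughly the square root of the number of inequivalent profiles. When each of $N$ individuals receives one of $M\ge N$ objects and has strict private preferences, it is $\exp\bigl((1+o(1))N^2\log N\bigr)$. In this last setting, using a separate index for every class of equivalent profiles is optimal to first order in the exponent.
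\end{abstract}

\section{Introduction}\label{sec:intro}

An incomplete ordering usually becomes a working tool once it has been reduced to a list of inequalities. Lorenz dominance is checked through cumulative income shares, and stochastic dominance on the line through the values of a distribution function. Such a list also tells us which features of the objects the ordering responds to.

\citet{gao} introduces an incomplete ordering whose objects are preference profiles. A profile $P$ is \emph{more Pareto-favorable} than $Q$, written $P\dom Q$, if the Pareto frontier of $Q$ can be mapped onto that of $P$ without making anyone's ranking worse. He shows that the extremes of this order have short descriptions. When indivisible objects are assigned, for instance, the best profiles are those with distinct favorites, and the worst are those with a common ranking of the top objects. The natural next step would be a similarly short description of the comparisons in between. This paper determines how far that step can be taken with numerical indices.

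~

Specifically, say that real-valued functions $W_1,\dots,W_d$ of the profile \emph{represent} the order if
\[
P\dom Q\quad\Longleftrightarrow\quad W_k(P)\ge W_k(Q)\ \text{ for all }k=1,\dots,d.
\]
The functions may be arbitrary. If there are $K$ equivalence classes of profiles, then $K$ indices trivially suffice. We find the least possible $d$, to the following precision, in Gao's general and private domains. Logarithms are natural.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ll}
\hline
Domain & Least number of indices\\
\hline
$M$ allocations, $N=2$ & $\Theta(M^2)$\\
$M$ allocations, fixed $N\ge3$ & $\exp\bigl(\frac{N(N-2)}{2(N-1)}M\log M+O(M)\bigr)=K^{1/2+o(1)}$\\
$M\ge N$ objects, strict private preferences & $\exp\bigl((1+o(1))N^2\log N\bigr)=K^{1-o(1)}$\\
\hline
\end{tabular}
\end{center}
Here $N$ is the number of individuals. The limit is $M\to\infty$ in the first two rows and $N\to\infty$ in the third. Four comments place these results among earlier work.

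First, the least $d$ is the \emph{dimension} of the order in the sense of \citet{dm}, or the size of a smallest multi-utility representation in the sense of \citet{ok}. See \citet{candeal} on the existence of finite representations, and \citet{karzand} on the number of linear scores needed for orders given by cones. A large order need not have a large dimension: the Bruhat order on the $n!$ permutations of $n$ letters has dimension $\lfloor n^2/4\rfloor$ \citep{reading}. Our lower bounds use Dushnik and Miller's device of a \emph{standard example}, and the work lies in building nearly the largest possible ones out of Pareto frontiers. We know of no earlier estimate of the dimension of Gao's order.

Second, Gao's proof that his minimal profiles are minimal already uses two indices, the size of the frontier and the sum of the rankings on it. Our results show that with three or more individuals, no polynomial or even singly exponential number of further indices completes this list.

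Third, Gao's order is related to multivariate stochastic dominance, which is tested on upper sets \citep{kko}. We show that upper sets described by at most about $M/2$ points are enough. This is the source of the square root, and a lattice construction shows that the exponent $1/2$ cannot be lowered. The accompanying estimate of $K$ is included only as a benchmark. For minimal profiles it is essentially the estimate of \citet{brightwell} for linear extensions of random orders.

Lastly, in the assignment problem frontiers cannot be designed freely, since every priority order produces an efficient allocation \citep{as}. Preference lists have been used to encode logical conditions in the hardness proofs of \citet{ss} and \citet{akm}. We use lists in that spirit, but we must control the entire frontier, and our bounds involve no complexity assumption.

~

Section \ref{sec:ex} shows the main mechanism in a small example. Section \ref{sec:gen} treats general preferences and Section \ref{sec:priv} treats private preferences. Section \ref{sec:con} concludes. The longer proofs are collected in the Appendix.

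\section{A Two-Individual Seven-Allocation Example}\label{sec:ex}

Suppose that individual 1 ranks seven allocations in the order $1,\dots,7$. Three profiles differ in the rankings that individual 2 gives to these allocations:
\[
\begin{array}{lll}
 & \text{rankings of individual 2} & \text{ranking vectors on the Pareto frontier}\\
P: & 5,6,3,2,1,4,7 & (1,5),\ (3,3),\ (4,2),\ (5,1)\\
Q: & 6,5,7,3,1,2,4 & (1,6),\ (2,5),\ (4,3),\ (5,1)\\
Q': & 6,7,5,3,1,2,4 & (1,6),\ (3,5),\ (4,3),\ (5,1)
\end{array}
\]
Pairing the vectors in the order shown gives $P\dom Q'$.

Simple tests suggest that $P\dom Q$ as well. The two frontiers have the same size, and the sum of rankings is $24$ under $P$ against $27$ under $Q$. Every vector of $Q$ is weakly worse than some vector of $P$, and every vector of $P$ is weakly better than some vector of $Q$. Nevertheless $P\ndom Q$, because $(3,3)$ and $(4,2)$ have the same single possible preimage, $(4,3)$. A statistic that detects this is the number of frontier vectors that are at least $(3,2)$.

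\begin{rem}[About the Mechanism]
The comparison fails because a group of vectors is short of exactly one partner. It is restored when the near miss between $(3,3)$ and $(2,5)$ is repaired by one rank. Our constructions scale this up: a very large group is slightly short of partners and has very many near misses. Repairing any one of them (any few, under private preferences) restores the comparison. An index that detects the failure must therefore be tailored to nearly all of the near misses at once.
\end{rem}

\section{Indices for General Preferences}\label{sec:gen}

\subsection{Setup and Definitions}

Write $[k]:=\{1,\dots,k\}$. There are $N\ge2$ individuals and a set $X$ of $M\ge2$ allocations. A profile $P$ gives each individual $i$ a complete and transitive preference $P_i$ on $X$. It is \emph{strict} if nobody is indifferent between distinct allocations. The ranking vector $R(P,x)\in[M]^N$ has entries
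\[
R(P_i,x):=1+\#\{z\in X: z\succ_{P_i}x\}.
\]
Let $F(P)$ be the multiset of ranking vectors of the Pareto efficient allocations. Vectors are compared coordinatewise, and we say that $b$ is \emph{above} $a$ if $b\ge a$. The distinct vectors in $F(P)$ form an \emph{antichain}, that is, they are pairwise incomparable.

\begin{defn}[Gao's Order]
For finite multisets $A$ and $B$ of vectors, with copies treated as distinct elements, write $A\dom B$ if there is an onto map $\psi:B\to A$ with $\psi(b)\le b$ for all $b\in B$. For profiles, $P\dom Q$ means $F(P)\dom F(Q)$.
\end{defn}

This relation is reflexive and transitive. Call $P$ and $Q$ \emph{equivalent} if $P\dom Q$ and $Q\dom P$. This happens exactly when $F(P)=F(Q)$, because both maps must then be bijections that preserve the total of all entries.

\begin{defn}[Dimension]
The \emph{dimension} of $\dom$ on a domain of profiles is the least number of real-valued functions $W_1,\dots,W_d$ on that domain such that $P\dom Q$ if and only if $W_k(P)\ge W_k(Q)$ for every $k$.
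\end{defn}

The dimension is at most the number of equivalence classes: take the indicator of $\{P:P\dom Q\}$ for one $Q$ from each class.

Two elementary facts will be used throughout. Given $A$, $B$ and $S\subseteq A$, let $\Gamma(S)$ consist of the elements of $B$ that are above some element of $S$. A set $U\subseteq[M]^N$ is an \emph{upper set} if it contains every vector of $[M]^N$ above one of its members.

\begin{lem}[Covering and Matching]\label{lem:hall}
$A\dom B$ if and only if both of the following hold:
\begin{itemize}
\item[(C)] every element of $B$ is above some element of $A$;
\item[(H)] there is an injection $\mu:A\to B$ with $a\le\mu(a)$ for all $a\in A$.
\end{itemize}
Condition (H) is equivalent to $|\Gamma(S)|\ge|S|$ for all $S\subseteq A$. It implies $|A\cap U|\le|B\cap U|$ for every upper set $U$, counting with multiplicity.
\end{lem}

Indeed, choosing one preimage of each $a$ turns $\psi$ into $\mu$, and (C) extends $\mu^{-1}$ to a map $\psi$. The equivalent form of (H) is the marriage theorem of \citet{hall}.

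A family of pairs $(P^\theta,Q^\theta)_{\theta\in\Theta}$, of profiles or of multisets, is a \emph{standard example} of size $|\Theta|$ if
\[
P^\theta\dom Q^\eta\quad\Longleftrightarrow\quad\theta\ne\eta .
\]

\begin{lem}[Dushnik and Miller]\label{lem:std}
A domain that contains a standard example of size $|\Theta|$ has dimension at least $|\Theta|$.
\end{lem}

To see this, note that for each $\theta$ some index $W$ has $W(P^\theta)<W(Q^\theta)$. If one index served both $\theta$ and $\eta\ne\theta$, we would have $W(P^\theta)<W(Q^\theta)\le W(P^\eta)<W(Q^\eta)\le W(P^\theta)$.

\subsection{The Number of Indices}

Let $d(N,M)$ be the dimension, and $K(N,M)$ the number of equivalence classes, on the domain of all profiles. Put
\[
\kappa_N:=\frac{N(N-2)}{N-1}=N-1-\frac1{N-1}.
\]
In this section and its proofs, implied constants depend only on $N$.

\begin{thm}[Dimension under General Preferences]\label{thm:gen}
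~
\begin{itemize}
\item[(a)] Two individuals: $\lfloor (M-2)/20\rfloor^2\le d(2,M)\le 2M^2$.
\item[(b)] Three or more individuals: for fixed $N\ge3$, as $M\to\infty$,
\[
\log d(N,M)=\tfrac12\kappa_N M\log M+O(M),\qquad \log K(N,M)=\kappa_N M\log M+O(M).
\]
\end{itemize}
The same statements hold on the domain of strict profiles.
\end{thm}

The arrival of a third individual thus raises the number of indices from about $M^2$ to $M^{(3/4+o(1))M}$.

\begin{rem}[About the Onto Requirement]\label{rem:onto}
Gao's stated reason for requiring $\psi$ to be onto is that each vector of $F(P)$ should be weakly better than some vector of $F(Q)$. Suppose that we impose only this property and (C). The resulting weaker relation is known in computer science as the Egli--Milner order. It is represented by $2M^N$ indices: for each $v\in[M]^N$, take the indicator that some frontier vector is at most $v$, and minus the indicator that some frontier vector is at least $v$. The superexponential growth in Theorem \ref{thm:gen}(b) therefore comes from requiring the partners in (H) to be \emph{distinct}.
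\end{rem}

\subsection{Witnesses and Standard Examples}

Theorem \ref{thm:gen} follows from four lemmas. The first two give the upper bounds: a failure of (H) always has a witness with a short description, and there are few such descriptions.

\begin{lem}[Short Witnesses]\label{lem:wit}
If (H) fails for $A=F(P)$ and $B=F(Q)$, then $|A\cap U|>|B\cap U|$ for an upper set $U$ of the following kind.
\begin{itemize}
\item[(a)] If $N=2$, then $U=\{u:u\ge v\}$ for some $v\in[M]^2$.
\item[(b)] For any $N$, there is an antichain $Y\subseteq[M]^N$ with $|Y|\le(M+1)/2$ such that $U=\{u:u\ge y\text{ for some }y\in Y\}$ or $U=\{u:u\le y\text{ for no }y\in Y\}$.
\end{itemize}
\end{lem}

\begin{lem}[Counting Antichains]\label{lem:count}
For $N\ge3$ and $k\le M$, there are at most $\exp(\kappa_N k\log M+O(M))$ antichains in $[M]^N$ with at most $k$ elements.
\end{lem}

The other two lemmas give the lower bounds. Call an antichain \emph{tie-free} if no two of its vectors agree in any coordinate.

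\begin{lem}[From Antichains to Profiles]\label{lem:real}
Fix $N\ge2$, $L$ and $M$. To each tie-free antichain $A\subseteq[L]^N$ with $|A|+N(L-|A|+1)\le M$ one can assign a strict profile $P(A)$ on $M$ allocations, in such a way that $P(A)\dom P(B)$ if and only if $A\dom B$.
\end{lem}

\begin{lem}[Standard Examples of Antichains]\label{lem:anti}
~
\begin{itemize}
\item[(a)] For every $r\ge1$ there is a standard example of size $r^2$ consisting of tie-free antichains in $[10r]^2$.
\item[(b)] Let $N\ge3$, let $q$ be large, and put $n=q^{N-1}$. For some $L=2n+O(q^{N-2})$ there is a standard example consisting of tie-free antichains of $2n-1$ vectors in $[L]^N$, with
\[
\log|\Theta|\ge N(N-2)\,n\log q-O(n).
\]
\end{itemize}
\end{lem}

In part (b), the group that is short of one partner is the vertex set of a tree, and its partners correspond to the edges. Once any one vertex finds an outside partner, each of the others can take the edge that leads toward it. To reach the exponent of the upper bound, almost every vertex must have a near miss in each of the $N$ coordinates. We arrange this with a simplex that contains exactly one lattice point on each facet and no others. Simplices of this kind are studied by \citet{bhs}.

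\section{Indices for Private Preferences}\label{sec:priv}

We now turn to Gao's structured domain. There are $M\ge N$ indivisible objects, called \emph{widgets}, and an allocation gives a different widget to each individual. Each individual has a strict preference over widgets and cares only about her own. Her ranking of an allocation is the position of her widget in that preference. Let $d^{\pr}(N,M)$ and $K^{\pr}(N,M)$ be the dimension and the number of equivalence classes on this domain.

Here the order has both a greatest and a least element \citep[Theorem 2]{gao}, which might suggest that it is simpler than in the general domain. Relative to the number of classes, the opposite is true.

\begin{thm}[Dimension under Private Preferences]\label{thm:priv}
For every $\epsilon>0$ there is $N_0$ such that, for all $M\ge N\ge N_0$,
\[
(1-\epsilon)N^2\log N\le\log d^{\pr}(N,M)\le\log K^{\pr}(N,M)\le(1+\epsilon)N^2\log N.
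\]
\end{thm}

When $M=N$ there are $(N!)^N$ profiles in all, and the theorem says that $(N!)^{(1-o(1))N}$ indices are needed. By contrast, efficient rankings never exceed $N$, so the weaker relation of Remark \ref{rem:onto} needs at most $2N^N$.

~

The proof uses two published results. In a \emph{serial dictatorship}, the individuals move in some order and each takes her best remaining widget.
\begin{itemize}
\item[(F1)] The Pareto efficient allocations are exactly the outcomes of serial dictatorships (\citealp{as}; for $M\ge N$ see also \citealp[Section 1.4]{akm}).
\item[(F2)] Under any profile, at most $N(\log N+1)$ widgets are assigned in at least one Pareto efficient allocation \citep[Theorem 2]{akm}.
\end{itemize}

We specify only an initial segment of each preference, called a \emph{list}. A \emph{market} consists of some \emph{outsiders}, equally many \emph{unowned} widgets, and some \emph{owners}, each with one widget that bears her name. We require that every member's list contains only widgets of the market and contains all the unowned ones, that every owner lists her own widget first, and that at most one outsider lists an owned widget. Ownership is only a way of describing preferences, and there are no endowments. An owner who does not receive her own widget is \emph{displaced}.

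\begin{lem}[Displacement Paths]\label{lem:path}
Suppose that the individuals are partitioned into markets with disjoint sets of widgets. In every serial dictatorship, everyone receives a widget on her list. If a market has displaced owners, they form a sequence $w_1,\dots,w_r$ with the following properties, where $w_0$ is the outsider who lists an owned widget. The individuals $w_0,\dots,w_r$ move in this order, $w_t$ receives widget $w_{t+1}$ for $t<r$, and $w_r$ receives an unowned widget.
\end{lem}

This lemma lets us describe whole frontiers explicitly, and leads to the main construction.

\begin{lem}[Standard Examples of Private Preferences]\label{lem:priv}
Fix $g\ge3$. For all large $m$ there is a standard example of private profiles with $(g+6)m+O(1)$ individuals, equally many widgets, and
\[
\log|\Theta|\ge g(g-1)m^2\log m-O(m^2).
\]
The implied constants depend only on $g$.
\end{lem}

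The construction has $g$ groups of $m$ individuals, and $\theta$ records how each of them ranks the widgets of the other groups. For each $i$ and $a$ in different groups, one efficient allocation of $P^\theta$ has $i$ taking the widget of $a$. It has a counterpart under $Q^\theta$ that misses by one rank. A tunable number of further allocations, the \emph{ballast}, compete with all of these for the remaining partners, and so play the role of the tree in Lemma \ref{lem:anti}.

\begin{rem}[About Social Preferences]
Gao also considers lexicographic social preferences, with rankings taken over the set $X$ of all allocations. Under his individualistic preferences, a widget of rank $k$ gives an allocation of rank $1+(k-1)|X|/M$. This is one increasing transformation for all profiles, so it leaves $\dom$ unchanged. The lower bound of Theorem \ref{thm:priv} therefore holds on the lexicographic domain as well.
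\end{rem}

\section{Conclusion}\label{sec:con}

Gao's description of the extremal profiles extends to a short list of inequalities for the whole order when there are two individuals. For any larger fixed number of individuals it does not, and in large assignment problems no list improves on the trivial one to first order in the exponent.

Several questions remain. First, Theorem \ref{thm:gen} leaves open the constant for $N=2$, the term of order $M$ for $N\ge3$, and the case in which $N$ grows with $M$. Second, our representations require all indices to agree, and the lower bounds say nothing about other ways of combining their verdicts. Lastly, our profiles are specially constructed. It would be useful to know which restricted domains, such as single-peaked preferences over widgets, admit polynomially many indices.

\appendix

\section{Main Proofs}

We write $\one$ for the vector of ones. If nonnegative integers $k_1,\dots,k_H$ sum to $k\ge1$, the multinomial theorem gives
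\begin{equation}\label{eq:multi}
\prod_{h=1}^H k_h!\ \ge\ \frac{k!}{H^k}\ \ge\ \Bigl(\frac{k}{eH}\Bigr)^k .
\end{equation}

\subsection{Proof of Lemma \ref{lem:wit}}

\begin{proof}
Take an inclusion-minimal $S\subseteq A$ with $|\Gamma(S)|<|S|$. Minimality gives $|\Gamma(S)|=|S|-1$.

(a) Let $v$ be the coordinatewise minimum of $S$. It suffices to show that every $b\in B$ with $b\ge v$ lies in $\Gamma(S)$. Suppose that some such $b$ does not. Split $S$ into $S_1:=\{s:s_1\le b_1\}$ and $S_2:=\{s:s_1>b_1\}$. Every $s\in S_1$ has $s_2>b_2$. An element attaining $v_1$ lies in $S_1$, and one attaining $v_2$ lies in $S_2$, so both parts are proper subsets of $S$. By minimality, $|\Gamma(S_1)|+|\Gamma(S_2)|\ge|S|>|\Gamma(S)|$, so some $b'$ lies in both $\Gamma(S_1)$ and $\Gamma(S_2)$. Then $b'_1>b_1$ and $b'_2>b_2$, which is impossible on a Pareto frontier.

(b) Put $T:=B\setminus\Gamma(S)$, so that $|S|+|T|=|B|+1\le M+1$. Each of the upper sets
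\[
\{u:u\ge s\text{ for some }s\in S\},\qquad\{u:u\le t\text{ for no }t\in T\}
\]
contains $S$ and is disjoint from $T$. Each therefore satisfies $|A\cap U|\ge|S|>|\Gamma(S)|\ge|B\cap U|$. Let $Y$ be the set of distinct vectors in the smaller of $S$ and $T$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:count}}

\begin{proof}
Put $q:=\lceil M^{1/(N-1)}\rceil$ and cut $[M]$ into $q$ intervals of length at most $\lceil M/q\rceil$. This cuts $[M]^N$ into boxes indexed by $[q]^N$. Given an antichain $Y$, let $D$ be the set of $z\in[q]^N$ such that some box with index at least $z$ meets $Y$. The set $D$ is closed downward. Each of its $q^{N-2}$ two-dimensional slices is determined by a monotone lattice path with $2q$ steps. Hence there are at most $4^{q^{N-1}}=e^{O(M)}$ possible sets $D$.

If box $z$ meets $Y$, then $z\in D$, and $z+\one\notin D$ because $Y$ is an antichain. Each line in direction $\one$ contains at most one index with these two properties, and at most $Nq^{N-1}$ such lines meet $[q]^N$. So $D$ confines $Y$ to a set of at most
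\[
H:=Nq^{N-1}\lceil M/q\rceil^N=O(M^{1+\kappa_N})
\]
points. Since $H\ge M$, the number of choices of $Y$ given $D$ is at most
\[
\sum_{j\le k}\frac{H^j}{j!}\le\Bigl(\frac HM\Bigr)^k e^M=\exp(\kappa_Nk\log M+O(M)).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:real}}

\begin{proof}
For $j\in[N]$ define a vector $\omega^j$ by $\omega^j_j:=1$ and $\omega^j_i:=L+1+((j-i)\bmod N)$ for $i\ne j$. Designate $|A|+N$ allocations, and give them the ranking vectors $a+\one$ for $a\in A$, and $\omega^1,\dots,\omega^N$.

Each individual has $L-|A|$ unused ranks in $[L+N]$. Fill them with $N(L-|A|)$ further allocations, using each for one rank of one individual. Every individual now has her first $L+N$ ranks filled, and she orders the remaining allocations arbitrarily after these. This defines $P(A)$.

An undesignated allocation has rank greater than $L+N$ for everyone except possibly one individual $i$, and rank at least $2$ for her. It is therefore Pareto dominated by the allocation with vector $\omega^i$, and it dominates no designated allocation. Each $\omega^j$ is incomparable with the other $\omega^i$ and with every vector of $\{2,\dots,L+1\}^N$. Hence
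\[
F(P(A))=(A+\one)\cup\{\omega^1,\dots,\omega^N\}.
\]
The same incomparability forces any admissible $\psi$ to fix each $\omega^j$ and to map $B+\one$ onto $A+\one$. Conversely, any admissible map from $B$ onto $A$ extends in this way.
\end{proof}

\subsection{Proof of Lemma \ref{lem:anti}}

\begin{proof}[Proof of (a)]
For $a,b\in\{2,4,\dots,2r\}$ put $k:=3r-(a+b)/2$, so that $r\le k\le3r-2$. Define
\begin{align*}
A^{ab}:={}&\{(1,5r),(5r,1)\}\cup\{(a+j,\ b+k-1-j):0\le j<k\},\\
B^{ab}:={}&\{(x,10r+1-x):1\le x<a\}\cup\{(10r+1-y,y):1\le y<b\}\\
&\cup\{(5r+j,\ 5r+k-j):1\le j<k\}.
\end{align*}
These are tie-free antichains in $[10r]^2$, and no entry of $A^{ab}$ exceeds $5r$. There are $k$ vectors above $(a,b)$ in $A^{ab}$ and only $k-1$ in $B^{ab}$, so $A^{ab}\ndom B^{ab}$.

Now let $(a',b')\ne(a,b)$, with corresponding value $k'$. Every vector of $B^{ab}$ is above $(1,5r)$ or $(5r,1)$, which gives (C). For (H), send $(x,y)\in A^{a'b'}$ to $(x,10r+1-x)$ if $x<a$, and otherwise to $(10r+1-y,y)$ if $y<b$. The number of vectors left over is the positive part of
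\[
k'-\max(a-a',0)-\max(b-b',0)=k-\frac{|a-a'|+|b-b'|}2\le k-1.
\]
Send them to distinct vectors of the form $(5r+j,5r+k-j)$. Thus $A^{a'b'}\dom B^{ab}$.
\end{proof}

\begin{proof}[Proof of (b)]
We first build two sets of real vectors, and then convert their entries to ranks in many different ways.

\medskip\noindent\textbf{The lattice.}
Let $\Lambda$ be the group of integer vectors whose entries sum to zero and are all congruent modulo $N$. With $e^j$ the $j$th unit vector, it has the basis $\lambda^j:=Ne^j-\one$, $j\in[N-1]$. For $i\in[N]$ define $v^i$ by $v^i_l:=(l-i)\bmod N$, and put $v:=v^1$. Each $v^i$ lies in $\Lambda+v$, is zero in coordinate $i$, and is positive elsewhere. For $s\in\Lambda$ and $t\in\Lambda+v$ we have
\begin{equation}\label{eq:lat}
s\le t\quad\Longleftrightarrow\quad t=s+v^i\ \text{ for some }i\in[N].
\end{equation}
Indeed, $t-s$ is congruent modulo $N$ to some $v^i$. If $t-s$ is nonnegative, it is therefore at least $v^i$, and both vectors have entries summing to $N(N-1)/2$.

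Put
\[
S:=\Bigl\{\sum_{j<N}n_j\lambda^j: n_j\in[q]\Bigr\},\qquad T:=S+v.
\]
Both sets have $n$ points. For fixed $\lambda\in\Lambda$, the sets $S$ and $S+\lambda$ differ in $O(q^{N-2})$ points.

\medskip\noindent\textbf{The trees.}
The edges $\{s,s+\lambda^1\}$ inside $S$ form $q^{N-2}$ paths. Add $q^{N-2}-1$ edges of the form $\{s,s+\lambda^j\}$ to obtain a spanning tree on $S$, and translate it by $v$ to obtain one on $T$. Put
\[
c:=\frac{(N-1)(N-2)}{2N},\qquad y^j:=(N-1)e^j+c\one .
\]
Since $N\ge3$ and $2c=N-3+2/N$, the number $c$ is positive and is not an integer. All entries of $y^j$ and of $y^j-\lambda^j=(c+1)\one-e^j$ are positive, and the entries of $y^j$ sum to $N(N-1)/2$.

To each tree edge $\{s,s+\lambda^j\}$ attach an \emph{upper point} $s+y^j$ and a \emph{lower point} $s+v+\lambda^j-y^j$. The upper point exceeds both endpoints of the edge in every coordinate. The lower point is less than both endpoints of the translated edge in every coordinate. Let $S^+$ and $T^-$ be the sets of upper and lower points.

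Different edges have different upper points and different lower points. This is because, for $j\ne l$ and $N\ge3$, neither $(N-1)(e^j-e^l)$ nor $e^j-e^l$ lies in $\Lambda$. None of these points has an integer entry. Hence
\[
A:=S\cup T^-,\qquad B:=T\cup S^+
\]
each consist of $2n-1$ distinct vectors. The entries of a vector sum to $0$ in $A$, and to $N(N-1)/2$ in $B$. So for any two vectors of the same set, each is strictly smaller than the other in some coordinate.

\medskip\noindent\textbf{Blocks of ranks.}
Fix a coordinate $i$. Divide the real line into \emph{cells} $\{h\}$ and $(h,h+1)$, for $h\in\mathbb Z$. For a cell $I$, let $\alpha(I)$ and $\beta(I)$ count the points of $A$ and of $B$ whose $i$th entry lies in $I$. Only $O(q)$ cells are occupied. We claim that
\begin{equation}\label{eq:cells}
\sum_I|\alpha(I)-\beta(I)|=O(q^{N-2}).
\end{equation}

Let $w$ and $w'$ be fixed vectors whose $i$th entries are both integers or both nonintegers. Every integer is the $i$th entry of some $\lambda\in\Lambda$, so we can choose $\lambda$ with $w_i+\lambda_i$ in the same cell as $w'_i$. Then $S+\lambda+w$ and $S+w'$ have identical cell counts. The counts of $S+w$ and $S+w'$ therefore differ by $O(q^{N-2})$ in total. Apply this to $(w,w')=(0,v)$ and to $(w,w')=(v+\lambda^1-y^1,\,y^1)$. In the second case, the two translates differ from $T^-$ and $S^+$ in $O(q^{N-2})$ points, by the choice of the tree. This proves \eqref{eq:cells}.

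Going through the occupied cells in increasing order and starting from $1$, give each cell $I$ a \emph{block} of the next $\max(\alpha(I),\beta(I))+1$ integers. By \eqref{eq:cells} and $N\ge3$, the blocks of every coordinate lie in $[L]$ for some $L=2n+O(q^{N-2})$.

\medskip\noindent\textbf{Construction of $A^\theta$ and $B^\theta$.}
Call $(s,i)\in S\times[N]$ a \emph{contact} if $s+v^i\in T$. Let $k_{ih}$ be the number of contacts $(s,i)$ with $s_i=h$. Let $\Theta$ be the set of functions $\theta$ on contacts that, for each $i$ and $h$, map these $k_{ih}$ contacts bijectively to $[k_{ih}]$. Since $v^i-v\in\Lambda$, we have $\sum_hk_{ih}=n-O(q^{N-2})$ for each $i$. Applying \eqref{eq:multi} with $H=O(q)$ gives
\[
\log|\Theta|=\sum_{i}\sum_h\log k_{ih}!\ \ge\ N(N-2)\,n\log q-O(n).
\]

Obtain $A^\theta$ from $A$, and $B^\theta$ from $B$, by replacing each entry with an integer from the block of its cell, as follows. For a contact $(s,i)$, the points $s$ and $s+v^i$ have the same $i$th entry. In coordinate $i$, give $s$ position $\theta(s,i)+1$ of the block, and give $s+v^i$ position $\theta(s,i)$. Within each of the two sets, give all other entries distinct unused positions. The blocks are long enough for this. We keep the old names for the new points.

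A strict inequality between two entries survives if they lie in different cells. This covers every strict inequality that involves a point of $S\cup T$. It also covers those within $S^+$ and within $T^-$, since all entries in either set have the same fractional part. In particular, $A^\theta$ and $B^\theta$ are tie-free antichains. By \eqref{eq:lat}, for $s\in S$ taken in $A^\theta$ and $t\in T$ taken in $B^\eta$,
\begin{equation}\label{eq:contact}
s\le t\quad\Longleftrightarrow\quad t=s+v^i\text{ and }\theta(s,i)<\eta(s,i)\text{ for some }i.
\end{equation}

\medskip\noindent\textbf{Proof of ordering.}
If $\theta=\eta$, then \eqref{eq:contact} gives $\Gamma(S)\subseteq S^+$. This set has only $n-1$ points, so (H) fails.

Let $\theta\ne\eta$. Every point of $S^+$ is above a point of $S$, and every point of $T$ is above a point of $T^-$, so (C) holds. The functions $\theta$ and $\eta$ have the same sum, so $\theta(s,i)<\eta(s,i)$ for some contact. Match $s$ with $t:=s+v^i$. Match every other point of $S$ with the upper point of the first edge on its path to $s$. Match the lower point of each edge with the endpoint of the translated edge that is farther from $t$. This proves (H), so $A^\theta\dom B^\eta$.
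\end{proof}

\subsection{Proof of Theorem \ref{thm:gen}}

\begin{proof}
We prove the upper bounds for all profiles and the lower bounds for strict profiles.

\medskip\noindent\textbf{Upper bounds.}
For each $v\in[M]^N$, take as an index the indicator that $v$ is above some vector of $F(P)$. For each upper set $U$ of the kind in Lemma \ref{lem:wit}, take the index $-|F(P)\cap U|$. If $P\dom Q$, all these indices are weakly larger at $P$, by Lemma \ref{lem:hall}. Conversely, the first family detects any failure of (C), and the second detects any failure of (H). This gives $2M^2$ indices when $N=2$. When $N\ge3$, Lemma \ref{lem:count} bounds their number by $\exp(\frac12\kappa_NM\log M+O(M))$.

A multiset $F(P)$ is specified by an antichain of at most $M$ vectors and one of at most $2^M$ lists of multiplicities. Lemma \ref{lem:count} thus also gives the upper bound on $K(N,M)$.

\medskip\noindent\textbf{Lower bounds.}
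For $N=2$, put $r:=\lfloor(M-2)/20\rfloor$, which we may assume is positive. With $L=10r$ we have $|A|+2(L-|A|+1)\le M$ for every $A$. Lemmas \ref{lem:anti}(a), \ref{lem:real} and \ref{lem:std} give $d(2,M)\ge r^2$.

For $N\ge3$, the antichains of Lemma \ref{lem:anti}(b) meet the condition of Lemma \ref{lem:real} whenever $2q^{N-1}+Cq^{N-2}\le M$, for a constant $C$ depending on $N$. Take the largest such $q$. Then $n=M/2-O(q^{N-2})$ and $\log q=\frac{\log M}{N-1}+O(1)$. Lemma \ref{lem:std} gives $\log d(N,M)\ge\frac12\kappa_NM\log M-O(M)$.

Finally, take $q=\lceil M^{1/(N-1)}\rceil$ and identify $X$ with $M$ points of the set $S$ in the proof of Lemma \ref{lem:anti}(b). Let individual $i$ prefer a smaller $i$th entry and break ties in any way. All points have the same sum, so every allocation is efficient. A ranking vector determines the point that it belongs to, whatever the tie-breaking, so different tie-breakings give different sets $F(P)$. Each coordinate takes $O(q)$ values. By \eqref{eq:multi},
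\[
\log K(N,M)\ge NM\log(M/q)-O(M)=\kappa_NM\log M-O(M).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:path}}

\begin{proof}
Suppose that someone finds her whole list gone, and consider the first such individual. Until her turn, widgets of her market have been taken only by its members. All its unowned widgets are gone. So is the widget of every owner in it whose turn has come, including her own if she is an owner. Thus more widgets of the market are gone than there are earlier movers in it, a contradiction.

The widget of a displaced owner is taken by an earlier mover, who must be $w_0$ or another displaced owner. Each individual takes only one widget, so the displaced owners form a single sequence starting from $w_0$. Its last member displaces nobody, and hence takes an unowned widget.
\end{proof}

\subsection{Proof of Lemma \ref{lem:priv}}

\begin{proof}
Put $G:=\binom g2\ge g$, $\ell:=(g-1)m$ and $L:=3m+g+G+4$. We use (F1) and Lemma \ref{lem:path} throughout.

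\medskip\noindent\textbf{Individuals and widgets.}
The individuals are:
\begin{itemize}
\item the \emph{main} individuals, in groups $V_1,\dots,V_g$ of size $m$;
\item a set $Z:=\{y_0,\dots,y_G,z\}$, and a set $Z'$ whose size is fixed below and depends only on $g$;
\item $b_1,\dots,b_{3m}$ and $p_1,\dots,p_L$;
\item $f$, $\varphi$ and $o$; $u_j$, $s_j$ and $e_j$ for each $j\in[g]$; and $h_I$ for each two-element set $I\subseteq[g]$.
\end{itemize}
Their number is $(g+6)m+O(1)$. There is one widget named after each individual outside $Z$. There are $|Z|=G+2$ further widgets, which form the ordered list
\[
C:=(c_1,\dots,c_G,c_0,c_*).
\]

A \emph{parameter} $\theta$ gives each $i\in V_j$ an ordering $\theta_i$ of the $\ell$ main widgets outside $V_j$. Write $\theta_i(a)\in[\ell]$ for the position of $a$. A \emph{pair} is an ordered pair $(i,a)$ of main individuals in different groups. There are $n:=gm\ell$ pairs.

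\medskip\noindent\textbf{Construction of $P^\theta$.}
Let $D\subseteq[3m]$ be a set to be chosen later. The lists are
\[
\begin{array}{rl}
y_l: & c_*,\ c_l,\ \text{the rest of }C\\
z: & c_0,\ f,\ c_1,\dots,c_G,\ c_*\\
f: & f,\ \varphi,\ u_1,\dots,u_g,\ C\\
\varphi: & \varphi,\ (b_t:t\in D,\text{ in decreasing order of }t),\ C\\
b_t: & b_t,\ b_{t-1},\dots,b_1,\ C\\
u_j: & u_j,\ V_j,\ C\\
i\in V_j: & i,\ C\setminus\{c_j\},\ \theta_i,\ c_j .
\end{array}
\]
These individuals form a market with outsiders $Z$ and unowned widgets $C$. Every other individual lists only her own widget and forms a market by herself. In any efficient allocation, members of $Z$ have rank at most $G+3$, main individuals have rank at most $G+3+\ell$, and $f$, $\varphi$, the $u_j$ and the $b_t$ have rank at most $L$.

\medskip\noindent\textbf{The frontier of $P^\theta$.}
Consider the members of $Z$ and a placeholder with list $C$, choosing from $C\cup\{f\}$. Allow any order of moves in which $z$ takes $f$ and the placeholder moves after $z$. Let $E$ be the set of resulting ranking vectors of $Z$, and call its elements \emph{endings}. The set $E$ is nonempty and depends only on $g$.

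We sort the efficient allocations into three types by their sequence of displaced owners.
\begin{enumerate}
\item \emph{Ordinary allocations.} The sequence is empty, $(f)$, $(f,u_j)$, or $(f,u_j,i)$ with $i\in V_j$. Given the sequence, only the assignment of $C$ can vary, so each sequence has at most $(G+2)!$ allocations.

\item \emph{Ballast allocations.} The sequence is $(f,\varphi)$, or $(f,\varphi,b_{t_1},\dots,b_{t_r})$ with $t_1\in D$ and $t_1>\dots>t_r$. The number of such sequences is
\[
\beta:=1+\sum_{t\in D}2^{t-1},
\]
which can be made any integer in $[2^{3m}]$. The last member of the sequence acts as the placeholder, so the ranking vector of $Z$ is an ending. The sequence and the ending determine the allocation. Every combination occurs: let the undisplaced owners move first, let all members of the sequence but the last move in order right after $z$, and let the last take the placeholder's turn. So there are exactly $\beta$ ballast allocations for each ending.

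\item \emph{Contact allocations.} The sequence begins with $(f,u_j,i,a)$, where $i\in V_j$ and $(i,a)$ is a pair. When $i$ moves, the $G+1$ widgets of $C\setminus\{c_j\}$ are gone. Only $y_0,\dots,y_G$ can have taken them. The first of these took $c_*$ and every other $y_l$ took $c_l$, so the first was $y_j$. Then $a$ finds $c_j$ free and takes it, and the sequence stops. This allocation $x^{ia}$ does occur: let the undisplaced owners move, then $y_j$, then the other $y_l$, and then $z,f,u_j,i,a$. Hence there is exactly one contact allocation for each pair. In it, $i$ has rank $G+2+\theta_i(a)$, $a$ has rank at most $g$, and the ranking vector of $Z$ is an ending.
\end{enumerate}

\medskip\noindent\textbf{Construction of $Q^\eta$.}
For a parameter $\eta$, the profile $Q^\eta$ has two markets. In the first, the members of $Z\cup Z'$ are all outsiders, and they list the widgets $C\cup Z'$ in one common order.

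The second market contains everyone else. Its only outsider is $o$, and its unowned widget is the one named $o$. Write $q_1,\dots,q_k$ for the sequence $p_1,\dots,p_L,u_1,\dots,u_g,b_1,\dots,b_{3m}$. The lists are
\[
\begin{array}{rl}
o: & q_1,\ o\\
q_t\ (t<k): & q_t,\ q_1,\dots,q_{t-1},\ q_{t+1},\ o\\
q_k: & q_k,\ q_1,\dots,q_{k-1},\ s_1,\dots,s_g,\ o\\
s_j: & s_j,\ V_j,\ o\\
i\in V_j: & i,\ (e_l:l\ne j),\ (h_I:j\notin I),\ \eta_i,\ (h_I:j\in I),\ e_j,\ o\\
e_j: & e_j,\ f,\ o\\
h_I: & h_I,\ \varphi,\ o\\
\varphi: & \varphi,\ p_1,\dots,p_L,\ f,\ o\\
f: & f,\ p_1,\dots,p_L,\ o .
\end{array}
\]
The $e_l$ are listed in increasing order of $l$. Consider a pair $(i,a)$ with $i\in V_j$. Since $(g-1)+\binom{g-1}2=G$, individual $i$ gives widget $a$ the rank $G+1+\eta_i(a)$. Individual $a$ gives $e_j$ the same rank that she gives $c_j$ under $P^\theta$.

\medskip\noindent\textbf{The frontier of $Q^\eta$.}
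Let $\Pi$ be the set of all assignments of $C\cup Z'$ to $Z\cup Z'$. All of them are outcomes of serial dictatorships in the first market. Let $\Pi'$ consist of those in which the ranking vector of $Z$ is above some ending. Let $\Pi^*$ consist of those in which every member of $Z$ has rank at least $G+3$. Then $\Pi^*\subseteq\Pi'\subseteq\Pi$, and $|\Pi^*|/|\Pi|\ge1-(G+2)^2/|Z\cup Z'|$. Fix $|Z'|$ so large that
\begin{equation}\label{eq:Pi}
|\Pi^*|\ge(g+3)(G+2)!\qquad\text{and}\qquad|\Pi^*|-1\ge|E|\,\bigl(|\Pi|-|\Pi^*|\bigr).
\end{equation}

In the second market, call a sequence of distinct individuals $o=w_0,w_1,\dots,w_r$ a \emph{run} if each $w_t$ with $t<r$ lists $w_{t+1}$, and lists none of $w_{t+2},\dots,w_r$ before it. The individual $o$ followed by the displaced owners always forms a run, because the widgets $w_{t+2},\dots,w_r$ are still free when $w_t$ moves. Conversely, every run arises when the owners outside it move first and its members then move in order. So the efficient allocations of $Q^\eta$ are exactly the combinations $(\pi,\rho)$ of some $\pi\in\Pi$ and a run $\rho$.

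A run is determined by its set of members, since $w_{t+1}$ is the first of the remaining members on the list of $w_t$. A run that contains $f$ consists of $o,q_1,\dots,q_k$, then one $s_j$, then one or more main individuals, and finally either $(e_{j'},f)$ or $(h_I,\varphi,f)$. In such a run, $f$, the $u_j$ and the $b_t$ have rank greater than $L$, and so does $\varphi$ if she is on it.

Let $J(\eta)$ be the set of runs that contain both $\varphi$ and $f$. If such a run passes through $h_I$, then each of its main members except the last prefers the next main widget to $h_I$. She therefore belongs to one of the two groups in $I$. Counting the choices of $I$, of $s_j$, of the last main member and of the set of the others, we get
\begin{equation}\label{eq:J}
|J(\eta)|\le G\cdot g\cdot gm\cdot4^m .
\end{equation}

For $i\in V_j$ and $a\in V_l$ with $j\ne l$, the lists show that the following are runs, where the dots stand for $o,q_1,\dots,q_k$:
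\begin{align*}
\rho_i&:=(\dots,s_j,i,e_j,f),\\
\tau_{ia}&:=(\dots,s_j,i,a,e_j,f),\\
\sigma_{ia}&:=(\dots,s_l,a,i,h_{\{j,l\}},\varphi,f).
\end{align*}
They are all distinct, and only the $\sigma_{ia}$ lie in $J(\eta)$. In particular $|J(\eta)|\ge n$.

\medskip\noindent\textbf{Comparing the frontiers.}
We compare allocations of $P^\theta$ and $Q^\eta$ by their ranking vectors. Call a pair $(i,a)$ \emph{open} if $\theta_i(a)<\eta_i(a)$, and \emph{closed} otherwise. We claim the following.
\begin{itemize}
\item[(R1)] If $\pi\in\Pi^*$, then $(\pi,\rho_i)$ is above every ordinary allocation in which no main individual other than $i$ is displaced.
\item[(R2)] $(\pi,\rho)$ is above a ballast allocation if and only if $\rho\in J(\eta)$ and the ranking vector of $Z$ in $\pi$ is above the ending of that allocation.
\item[(R3)] If $\pi\in\Pi^*$, then $(\pi,\sigma_{ia})$ is above $x^{ia}$. If $(i,a)$ is open, so is $(\pi,\tau_{ia})$.
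\item[(R4)] If $(i,a)$ is closed and $(\pi,\rho)$ is above $x^{ia}$, then $\pi\in\Pi'$ and $\rho\in J(\eta)$.
\item[(R5)] Every $(\pi,\rho)$ is above some efficient allocation of $P^\theta$.
\end{itemize}

Under $P^\theta$, only members of $Z$ and displaced owners can have rank greater than $1$. Under $Q^\eta$, an owner in the second market has rank greater than $1$ only if she is on the run. With the rank bounds noted above, this gives (R2), and it reduces (R1) and (R3) to a check of the main individuals. In $\rho_i$, individual $i$ has rank $G+1+\ell+g\ge G+3+\ell$. In $\sigma_{ia}$, she has rank at least $G+2+\ell$, and $a$ has rank greater than $g$. In $\tau_{ia}$, she has rank $G+1+\eta_i(a)$, and $a$ has the same rank as in $x^{ia}$. This proves (R1) and (R3).

For (R4), the ranking vector of $Z$ in $x^{ia}$ is an ending, so $\pi\in\Pi'$. The run $\rho$ contains $f$, $i$ and $a$. Suppose that it ends with $(e_{j'},f)$. Each main member except the last prefers the next main widget to $e_{j'}$, and so lies in $V_{j'}$. Consecutive main members lie in different groups, so there are at most two main members, and they are $i$ and $a$. The second lies outside $V_{j'}$ and has rank at most $g$. Since $i$ has rank greater than $g$ in $x^{ia}$, she must be the first. Her rank in $\rho$ is then $G+1+\eta_i(a)<G+2+\theta_i(a)$, a contradiction. Hence $\rho\in J(\eta)$.

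For (R5), run a serial dictatorship under $P^\theta$ in which all owners move first, and the members of $Z$ follow in increasing order of their ranks in $\pi$. All owners get rank $1$, so it suffices to show that the $t$th member of $Z$ gets rank at most $t$. This is clear for $y_l$, who lists only widgets of $C$. If $z$ finds $c_0$ free, her rank is $1$. Otherwise some $y_l$ has moved, so $c_*$ is among the $t-1$ widgets of $C$ already taken. As $z$ lists $c_*$ last, she passes over only $f$ and at most $t-2$ widgets of $C$.

\medskip\noindent\textbf{Choice of $\Theta$ and $D$.}
There are $(\ell!)^{gm}$ parameters. Keep those for which $|J(\theta)|$ takes its most frequent value $J_0$. By \eqref{eq:J}, this loses a factor $e^{O(m)}$. From these, choose greedily a set $\Theta$ in which any two parameters differ in at least $|E|$ of the orderings $\theta_i$. Each choice rules out at most $(gm\cdot\ell!)^{|E|}$ parameters. Therefore
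\[
\log|\Theta|\ge gm\log\ell!-O(m\log m)\ge g(g-1)m^2\log m-O(m^2).
\]
If $\theta_i\ne\eta_i$, then some pair $(i,a)$ is open. So for distinct $\theta,\eta\in\Theta$, at least $|E|$ pairs are open.

Since $J_0\ge n$, there is a positive integer $\beta$ with
\begin{equation}\label{eq:beta}
J_0|\Pi'|<n+\beta|E|\le J_0|\Pi'|+|E|.
\end{equation}
By \eqref{eq:J}, $\beta=O(m4^m)$, so $\beta\le2^{3m}$ for large $m$. Choose $D$ to produce this $\beta$. From \eqref{eq:beta}, $J_0\ge n$ and \eqref{eq:Pi}, we also have
\begin{equation}\label{eq:beta2}
\beta>\frac{J_0(|\Pi^*|-1)}{|E|}\ge J_0\bigl(|\Pi|-|\Pi^*|\bigr).
\end{equation}

\medskip\noindent\textbf{Proof of ordering.}
Let $\theta,\eta\in\Theta$. If $\theta=\eta$, every pair is closed. By (R2) and (R4), all partners of the $n+\beta|E|$ contact and ballast allocations lie in $\Pi'\times J(\eta)$. By \eqref{eq:beta}, (H) fails.

Now let $\theta\ne\eta$. Condition (C) is (R5). For (H), match the ordinary allocations that displace $i$ into $\Pi^*\times\{\rho_i\}$. For one fixed $i$, use this set also for the ordinary allocations of the $g+2$ sequences with no main member. This is possible by (R1) and \eqref{eq:Pi}. For each open pair, match $x^{ia}$ into $\Pi^*\times\{\tau_{ia}\}$, using (R3).

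No element of $\Pi'\times J(\eta)$ has been used so far. What remains are the ballast allocations and the contact allocations of closed pairs. By \eqref{eq:beta}, their number is at most
\[
n-|E|+\beta|E|\le J_0|\Pi'|.
\]
We check Hall's condition for matching them into $\Pi'\times J(\eta)$. Let $S$ be a set of remaining allocations.
\begin{enumerate}
\item If $S$ contains no ballast, then (R3) gives its members distinct partners $(\pi,\sigma_{ia})$.
\item If $S$ contains ballast with every ending, then by (R2) all $J_0|\Pi'|$ elements of $\Pi'\times J(\eta)$ lie in $\Gamma(S)$.
\item If $S$ contains ballast but misses some ending, then $\Gamma(S)\supseteq\Pi^*\times J(\eta)$ by (R2). Moreover, by \eqref{eq:beta2},
\[
|S|\le J_0|\Pi'|-\beta\le J_0|\Pi^*|.
\]
\end{enumerate}
So (H) holds and $P^\theta\dom Q^\eta$. The family $(P^\theta,Q^\theta)_{\theta\in\Theta}$ is a standard example.
\end{proof}

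\subsection{Proof of Theorem \ref{thm:priv}}

\begin{proof}
Choose $g\ge3$ with $g(g-1)/(g+6)^2>1-\epsilon$. Given a large $N$, apply Lemma \ref{lem:priv} with the largest $m$ that uses at most $N$ individuals, so that $m=N/(g+6)-O(1)$. Give each remaining individual a new widget and a market of her own, and leave the other $M-N$ widgets off all lists. By Lemma \ref{lem:path}, this only appends entries equal to $1$ to the ranking vectors, so we still have a standard example. Lemma \ref{lem:std} gives
\[
\log d^{\pr}(N,M)\ge\frac{g(g-1)}{(g+6)^2}N^2\log N-O(N^2),
\]
with a constant that depends only on $g$. This proves the first inequality for large $N$. The second holds on every domain.

For the third, cut each individual's preference after the worst widget that she receives in any efficient allocation. By (F1), the remaining list has at most $N$ entries, and each entry is assigned in the efficient allocation that gives her that worst widget. These lists determine the outcome of every serial dictatorship, and hence determine $F(P)$. By (F2), they contain at most $N(\log N+1)$ different widgets. Renaming widgets does not change $F(P)$, so
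\[
K^{\pr}(N,M)\le\bigl(N(\log N+1)+1\bigr)^{N^2}=\exp\bigl(N^2\log N+O(N^2\log\log N)\bigr),
\]
uniformly in $M$.
\end{proof}

\end{document}
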